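# Lower bounds for the local generation of maximal ancestral graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribbonless, summary and ancestral graphs can be generated from a directed acyclic graph (DAG) by rules that inspect three nodes at a time, but the results need not be maximal. We determine how far such rules can go. Call an algorithm $k$-local if it keeps arbitrary labels on pairs of nodes and updates them simultaneously from configurations of $k$ nodes, without using node names. We classify primitive inducing paths by words in two letters, and find for every word the least $k$ for which a $k$-local algorithm can join the endpoints of all such paths while never joining a separable pair. In this sense Sadeghi's algorithm for ancestral graphs is optimal for $k=3$. Generating maximal graphs from all DAGs on $n$ nodes requires $k>n/10$. For $k=o(n)$, there are DAGs on which every $k$-local algorithm is wrong about asymptotically half of all pairs. We also treat rules that may use node names but only add edges and never test for their absence. With boundedly many premises per rule, these need $\Omega(n/\log n)$ types of edges to generate maximal graphs.

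## 1. Introduction

*Introduction and motivation.* The independence model of a DAG after marginalisation and conditioning can be represented by a ribbonless graph, a summary graph [13] or an ancestral graph [9]. Sadeghi [10] generates all three locally. His algorithms find the relevant ancestors and then repeatedly join the endpoints of suitable paths with three nodes.

The generated graphs may fail to be maximal, so a missing edge need not correspond to any independence statement. Maximality is what gives the pairwise Markov property [9, 11] and the good behaviour of Gaussian ancestral graph models [9]. Both [9] and [10, Section 9] obtain it by a global step, which searches for inducing paths of unbounded length. One may hope to make this step local as well, by inspecting larger configurations or by using auxiliary types of edges during the computation.

We prove that this is impossible in two models, each of which generalises the algorithms of [10].

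In the first model, labels on pairs are updated simultaneously from windows of $k$ nodes. The labels, the update rules and the number of rounds are unrestricted, but node names are unavailable. The *type* of a primitive inducing path is a word that records, for each inner node, an endpoint of which it is an ancestor. Theorem 1 gives the exact value of $k$ needed for each type. It follows that the algorithm of [10] already handles every type that can be handled with $k=3$. It also follows that $k$ must be linear in the number of nodes if the output is always to be maximal. Sublinear $k$ does not even give an approximation in the worst case (Theorem 2), nor a test of maximality or of Markov equivalence for ancestral graphs (Theorem 3).

In the second model, rules may depend on node names in any way, but they only add edges, on the basis of edges already present. For rules with boundedly many premises, the number of edge types must be nearly linear in the number of nodes (Theorem 4).

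All these bounds are unconditional, and they hold already when nothing is conditioned on.

The closest work on graphical models concerns running time. Hu and Evans [5] convert a summary graph with $n$ nodes and $e$ edges into a maximal ancestral graph in time $O(n^2(n+e))$, by running a search for each pair. Wienöbst, Weichwald and Henckel [14] show that moralisation and latent projection are computationally equivalent to Boolean matrix multiplication. Both of those operations are local, so their result does not separate local from global generation. We know of no earlier lower bound on locality for maximal graphs.

Our methods have precedents elsewhere. The parity construction of Section 4 adapts that of Cai, Fürer and Immerman [2]. Their gadgets grow exponentially with the degree, and we keep ours of linear size by working in a vector space of small dimension; a different compression appears in [4]. For other queries, it is known that recursion over relations of small arity is limited [1, 3]. The proof of Theorem 4 combines a fooling set argument [6] with the idea, familiar from monotone Boolean matrix multiplication [7, 8], that different outputs cannot share work.

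*Structure of the paper.* Section 2 collects definitions and the known results that we use. Section 3 defines local algorithms and types of paths.

Section 4 gives an algorithm, a construction that matches it, and the resulting threshold. Section 5 draws the consequences for maximal graphs, and Section 6 treats rules that use node names.

Section 7 discusses the scope of the results. Proofs are in the Appendix.

## 2. Basic definitions and concepts

*Mixed graphs.* Edges are arrows $u\to v$, arcs $u\leftrightarrow v$ or lines $u - v$. We write $u\mathrel{*\!\!\to}v$ for an edge with an arrowhead at $v$. The set $\mathrm{an}(A)$ consists of the nodes from which a direction-preserving path of positive length leads to a node of $A$. An inner node of a path is a *collider* if both of its edges on the path have an arrowhead at it. On a walk, this notion applies to each occurrence of a node separately. Two walks with the same endpoints are *endpoint-identical* if they have arrowheads at the same ends.

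A *summary graph* has no direction-preserving cycle and no arrowhead at an endpoint of a line. It is *ancestral* if, in addition, no arc joins a node to one of its ancestors. We write $i\perp_m j\mid Z$ if every path between $i$ and $j$ has a non-collider in $Z$ or a collider outside $Z\cup\mathrm{an}(Z)$. Graphs with the same such statements are *Markov equivalent*.

*Inseparable pairs and maximality.* An *input* is a triple $(G,M,C)$, where $G$ is a graph on $V$ and $M,C\subseteq V$ are the disjoint sets to be marginalised over and conditioned on. Unless stated otherwise, $G$ is a DAG. Nodes outside $M\cup C$ are *observed*.

Distinct observed nodes $i,j$ are *separable* if $i\perp_m j\mid Z\cup C$ for some set $Z$ of other observed nodes, and *inseparable* otherwise. When no sets are specified, we take $M=C=\varnothing$. A graph is *maximal* if all its non-adjacent pairs are separable. Thus in any maximal graph that represents the independence model of $(G,M,C)$, the adjacent pairs are exactly the inseparable pairs of $(G,M,C)$. Our lower bounds concern the task of finding these pairs.

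An *inducing path* between $i$ and $j$ has all its non-colliders in $M$ and all its colliders in $C\cup\mathrm{an}(C\cup\{i,j\})$. For $M=C=\varnothing$ it is called *primitive*. A single edge counts as such a path.

*Generating functions.* We recall the algorithms of [10]. To obtain $\alpha_{\mathrm{SG}}(G;M,C)$, first mark $\mathrm{an}(C)$. Whenever the middle node of a three-node path is a non-collider in $M$ or a collider in $C\cup\mathrm{an}(C)$, add the endpoint-identical edge between its ends. When nothing more can be added, delete $M\cup C$ and remove all arrowheads at marked nodes.

For a summary graph $H$, let $H^+$ be its closure under the following rule for distinct nodes $u,q,v$:

$$
\text{if } u\mathrel{*\!\!\to}q\leftrightarrow v \text{ and } q\in\mathrm{an}(v),\text{ add the endpoint-identical edge } u\mathrel{*\!\!\to}v. \tag{2.1}
$$

This rule does not change the ancestor relation. The graph $\alpha_{\mathrm{AG}}(G;M,C)$ is obtained from $\alpha_{\mathrm{SG}}(G;M,C)^+$ by replacing certain arcs by arrows, so these two graphs have the same adjacent pairs.

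*Known results.* We use the following four facts.

**(K1)** [9, Theorem 4.2]. If $G$ is ancestral, in particular if it is a DAG, two observed nodes are inseparable if and only if there is an inducing path between them.

**(K2)** [10, Proposition 3 and Theorem 4]. The graph $\alpha_{\mathrm{SG}}(G;M,C)$ is a summary graph. The statement $i\perp_m j\mid Z$ holds in it if and only if $i\perp_m j\mid Z\cup C$ holds in $G$.

**(K3)** [10, Proposition 5 and its proof]. In a summary graph $H$, replace each arc $u\leftrightarrow v$ by $u\leftarrow m\to v$ with a new node $m\in M$, and each line $u-v$ by $u\to s\leftarrow v$ with a new node $s\in C$. The result is a DAG $G$ with $\alpha_{\mathrm{SG}}(G;M,C)=H$.

**(K4)** [9, Theorem 5.1]. Every ancestral graph can be turned into a Markov equivalent maximal ancestral graph by adding arcs.

## 3. Local algorithms

*Labellings and windows.* A *labelling* is a function $\lambda$ on $V\times V$ with values in an arbitrary set. The *initial labelling* $\lambda_0(u,v)$ of an input records whether $u=v$, which edges there are between $u$ and $v$, and which of $u,v$ lie in $M$ and in $C$.

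Let $k\ge3$. A *window* at $(u,v)$ is any tuple $(z_1,\dots,z_k)\in V^k$ with $z_1=u$ and $z_2=v$. Its nodes may repeat and need not be adjacent. Its *view* is the matrix $(\lambda(z_a,z_b))_{a,b\le k}$. Let $R_k\lambda(u,v)$ be the multiset of the views of all windows at $(u,v)$.

*Definition of local algorithms.* A *$k$-local algorithm* specifies, for each number of nodes, a finite sequence of arbitrary functions $\Phi_1,\dots,\Phi_T$, and computes

$$
\lambda_t(u,v)=\Phi_t\bigl(R_k\lambda_{t-1}(u,v)\bigr),\qquad t=1,\dots,T.
$$

It decides from $\lambda_T(i,j)$ and $\lambda_T(j,i)$ whether to *join* $i$ and $j$. It is *sound* if, on every input, it joins only inseparable pairs.

Such an algorithm may use any number of edge types, delete edges, test for missing edges and count configurations. It can mark a node $u$ through the label of $(u,u)$, and it can compute ancestors by transitivity. Each closure in Section 2 is reached after $O(|V|^2)$ simultaneous rounds, so $\alpha_{\mathrm{SG}}$ and $\alpha_{\mathrm{AG}}$ are $3$-local. The operator $R_3$ is one round of two-dimensional Weisfeiler–Leman refinement; see [2].

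*Types of primitive inducing paths.* Let $w=w_1\cdots w_p$ be a word in the letters $I$ and $J$. A primitive inducing path $\langle i,q_1,\dots,q_p,j\rangle$ has *type* $w$ if $q_t\in\mathrm{an}(i)$ whenever $w_t=I$, and $q_t\in\mathrm{an}(j)$ whenever $w_t=J$. Every primitive inducing path has at least one type.

The *core* of $w$ is what remains after deleting all leading letters $I$ and all trailing letters $J$. We denote its length by $c(w)$. For example, $IIJIJIJ$ has core $JIJI$. A non-empty core starts with $J$ and ends with $I$, so $c(w)$ is never $1$.

An algorithm *closes* $w$ if, on every input $(G,M,C)$, it joins the endpoints of every primitive inducing path of type $w$ in $\alpha_{\mathrm{SG}}(G;M,C)$.

## 4. The types that can be closed locally

### 4.1. Generating edges from windows of $k$ nodes

Rule (2.1) reduces a primitive inducing path to its core, and a short core fits inside one window.

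**Algorithm 1.** Start from $(G,M,C)$.

1. Generate $H=\alpha_{\mathrm{SG}}(G;M,C)$, its ancestor relation, and $H^+$.
2. Join the endpoints of every primitive inducing path of $H^+$ that has at most $k$ nodes.

**Proposition 1.** *Algorithm 1 is $k$-local and sound, and it closes every word $w$ with $c(w)\le k-2$. For $k=3$, it joins exactly the pairs that are adjacent in $\alpha_{\mathrm{AG}}(G;M,C)$.*

### 4.2. DAGs with a hidden parity

We now construct DAGs in which inseparability depends on a parity that no smaller window reveals. Fix a word $w$ of length $p$ with $c(w)\ge2$, having $p_I$ letters $I$ and $p_J$ letters $J$. Fix also $r\ge2$.

*Fibres.* All vector spaces are finite and over $\mathbb F_2$. Let

$$
W=\langle g\rangle\oplus D_1\oplus\cdots\oplus D_r,
$$

where $g\neq0$, $|D_a|>p_I$ for $a<r$, and $|D_b|>p_J$ for $b>1$.

The node set is a disjoint union of *fibres*. Each fibre $F$ has an associated subspace $U_F\subseteq W$, and its nodes are the linear maps $U_F\to\mathbb F_2$. Different fibres are disjoint even if their subspaces coincide. For $f\in U_F\cap U_{F'}$, drawing *arrows from $F$ to $F'$ along $f$* means drawing $u\to v$ for all $u\in F$ and $v\in F'$ with $u(f)=v(f)$.

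There are $r$ *terminal* fibres $X_1,\dots,X_r$, with $U_{X_a}=\langle g\rangle\oplus D_a$.

*Ladders.* For each $a<b$ we add a *ladder* between $X_a$ and $X_b$. Choose distinct vectors $\xi_0=0,\xi_1,\dots,\xi_{p_I}$ in $D_a$, and distinct vectors $\eta_0=0,\eta_1,\dots,\eta_{p_J}$ in $D_b$. For $0\le t\le p$, put

$$
f_t=g+\xi_{|\{s>t\,:\,w_s=I\}|}+\eta_{|\{s\le t\,:\,w_s=J\}|},
$$

and put $d_t=f_{t-1}+f_t$ for $t\ge1$. The vectors $f_t$ are distinct, with $f_0\in U_{X_a}$ and $f_p\in U_{X_b}$. We have $d_t\in D_a$ if $w_t=I$, and $d_t\in D_b$ if $w_t=J$. By telescoping,

$$
\sum_{t:\,w_t=I}d_t=f_0+g,\qquad \sum_{t:\,w_t=J}d_t=f_p+g. \tag{4.1}
$$

The ladder consists of fibres $P_0,\dots,P_p$ and $Q_1,\dots,Q_p$, with $U_{P_t}=\langle f_t\rangle$ and $U_{Q_t}=\langle f_{t-1},f_t\rangle$. It therefore has $6p+2$ nodes. Its arrows are listed in Table 1.

**Table 1.** Arrows of the ladder between $X_a$ and $X_b$, where $1\le t\le p$

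| From | To | Along |
|---|---|---|
| $P_{t-1}$ | $Q_t$ | $f_{t-1}$ |
| $P_t$ | $Q_t$ | $f_t$ |
| $P_0$ | $X_a$ | $f_0$ |
| $P_p$ | $X_b$ | $f_p$ |
| $Q_t$, if $w_t=I$ | $X_a$ | $d_t$ |
| $Q_t$, if $w_t=J$ | $X_b$ | $d_t$ |

We also allow any number of isolated nodes, each of which is a fibre with subspace $\{0\}$. Call the resulting DAG $G_{w,r}$. Let $M$ be the union of the fibres $P_t$ of all ladders, and let $C=\varnothing$.

*Two properties of the construction.* The first property identifies the parity, and the second says that local algorithms cannot see it.

**Proposition 2.** *Let $x\in X_a$ and $y\in X_b$, where $a<b$. Then $x$ and $y$ are inseparable if and only if $x(g)=y(g)$. In that case, $\alpha_{\mathrm{SG}}(G_{w,r};M,\varnothing)$ contains a primitive inducing path $\langle x,q_1,\dots,q_p,y\rangle$ of type $w$.*

**Proposition 3.** *Let $3\le k\le c(w)+1$. On the input $(G_{w,r},M,\varnothing)$, the final labelling of every $k$-local algorithm is constant on $X_a\times X_b$ for each $a\neq b$.*

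**Example.** For $w=JI$ and $r=2$, the smallest such DAG has 22 nodes. Each of $P_0,P_1,P_2$ consists of the two values of a bit, denoted $b_0,b_1,b_2$ respectively. The fibres $Q_1,Q_2,X_1,X_2$ consist of all pairs of bits $(b_0,b_1)$, $(b_1,b_2)$, $(x_0,x_1)$ and $(y_0,y_1)$. An inducing path between $x$ and $y$ corresponds to a solution of

$$
b_0=x_0+x_1,\qquad b_0+b_1=y_1,\qquad b_1+b_2=x_1,\qquad b_2=y_0+y_1.
$$

A solution exists exactly when $x_0=y_0$. Thus eight of the sixteen pairs $(x,y)$ must be joined, but every $3$-local algorithm treats all sixteen alike.

### 4.3. The exact threshold

**Theorem 1.** *Let $k\ge3$, and let $w$ be a word of length $p$. A sound $k$-local algorithm that closes $w$ exists if and only if*

$$
k\ge c(w)+2.
$$

*If $k\le c(w)+1$, then for every $n\ge10p+2$ the impossibility is witnessed by a single input on $n$ nodes, with $C=\varnothing$ and no direction-preserving path of more than two arrows.*

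Together with Proposition 1, this gives the following.

**Corollary 1.** *Algorithm 1 closes every word that is closed by some sound $k$-local algorithm. In particular, $\alpha_{\mathrm{AG}}$ closes every word that is closed by some sound $3$-local algorithm, and these are exactly the words $I^aJ^b$ with $a,b\ge0$.*

## 5. Maximal graphs

*Generating maximal graphs.* With $k=n$ a window can hold the whole input, so the inseparable pairs can be found. The next theorem shows that this is optimal up to a constant factor. With sublinear windows, the worst-case proportion of errors is asymptotically that of guessing.

**Theorem 2.**

*(a) If a $k$-local algorithm joins exactly the inseparable pairs of every input on $n$ nodes with $C=\varnothing$, then $k>n/10$.*

*(b) Let $3\le k=k(n)=o(n)$. There are inputs on $n$ nodes, with $|M|=o(n)$ and $C=\varnothing$, that have $(\frac12+o(1))\binom n2$ inseparable pairs and the following two properties. Every $k$-local algorithm decides $(\frac12+o(1))\binom n2$ pairs wrongly. Every sound $k$-local algorithm joins only $o(n^2)$ pairs.*

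*Testing maximality and Markov equivalence.* A local algorithm can also be run on an ancestral graph, or on an ordered pair of such graphs with a common node set. In the latter case, the initial labels record the edges of both graphs. The algorithm *distinguishes* two inputs if their multisets of final labels differ.

Markov equivalence of DAGs can be tested in this way with $k=3$, since it depends only on adjacencies and on colliders in three-node paths with non-adjacent ends [12]. For ancestral graphs, linear windows are needed.

**Theorem 3.** *Let $k\ge3$ and $n\ge8(k-1)$. There are ancestral graphs $H,H_0,H_1$ on the same $n$ nodes such that:*

*(a) $H_0$ is maximal and Markov equivalent to $H$, whereas $H_1$ is neither;*

*(b) no $k$-local algorithm distinguishes $H_0$ from $H_1$, or $(H,H_0)$ from $(H,H_1)$.*

## 6. Edge-adding rules that use node names

The preceding bounds rest on symmetry. We now allow an algorithm to break symmetry freely. We retain instead another feature of the closures in Section 2: an added edge never prevents a rule from being applied.

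*Rule systems.* Fix a set $V$ of $n$ nodes and $M\subseteq V$, and let $C=\varnothing$. The *input facts* are the possible arrows $u\to v$. A *rule system* has, in addition, a finite set $\mathcal A$ of *derived facts*, which includes a fact $[i\sim j]$ for each pair of observed nodes. Each rule has at most $\ell$ facts as premises, where $\ell\ge1$, and one derived fact as its conclusion. There may be any number of rules, and they may depend on $V$ and $M$ in any way.

For a set $E$ of facts, let $\mathrm{cl}(E)$ be its closure under the rules. The system is *exact* if, for every DAG $(V,E)$, we have $[i\sim j]\in\mathrm{cl}(E)$ precisely when $i$ and $j$ are inseparable.

A procedure that adds edges of $\tau$ types, auxiliary types included, has $|\mathcal A|\le\tau n^2$. For instance, the adjacencies of $\alpha_{\mathrm{AG}}(G;M,\varnothing)$ are generated with $\ell=3$ and four types: arrows, arcs, ancestor relations and adjacencies.

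**Theorem 4.**

*(a) For every $M$, there is an exact rule system with $\ell=3$ and $|\mathcal A|=O(n^3)$.*

*(b) For every sufficiently large $n$, there is a set $M$ for which every exact rule system satisfies*

$$
\ell\,|\mathcal A|\ge\frac{n^3}{200\log_2n}.
$$

*In particular, an exact system with $\tau$ types of edges has $\ell\tau\ge n/(200\log_2n)$.*

## 7. Discussion on the cost of maximality

*Other stable classes.* Theorems 2 and 4 refer only to which pairs are joined. They therefore apply to maximal ribbonless, summary and ancestral graphs alike, and to any other class in which adjacency means inseparability. Within the two models, a different choice of edge types or of separation criterion cannot remove the global step. The non-maximality of the graphs generated in [10] is thus a necessary consequence of generating them locally.

*Labels on triples.* Each rule in the proof of Theorem 4(a) mentions at most four nodes, but the facts are attached to triples. The obstacle to local generation is therefore the requirement that every intermediate object be a graph.

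*What is not proved.* These results are not bounds on the running time of unrestricted algorithms. An algorithm that may both use node names and erase marks can treat the pairs one after another and reuse its memory, as in [5]. The threshold in Theorem 1 is exact, but we have not optimised the constants in Theorems 2(a) and 3. A logarithmic factor remains between the two parts of Theorem 4.

## Appendix: Proofs

We begin with three lemmas. The first is used for Algorithm 1, and the other two for the lower bounds.

**Lemma 1.** *Let $H$ be a summary graph. If $H^+$ contains a primitive inducing path between $i$ and $j$, then $i$ and $j$ are inseparable in $H$.*

**Proof.** For every edge of $H^+$ between $u$ and $v$, there is an endpoint-identical walk in $H$ whose inner occurrences are all colliders in $\mathrm{an}(\{u,v\})$. This follows by induction on the applications of (2.1): concatenate the walks for the two edges at $q$, and use $\{q\}\cup\mathrm{an}(q)\subseteq\mathrm{an}(v)$.

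Hence $H$ has a walk between $i$ and $j$ whose inner occurrences are all colliders in $\mathrm{an}(\{i,j\})$. A shortest such walk is a path. Indeed, if an endpoint recurs, we may truncate the walk there. If an inner node recurs, we may delete the part between two of its occurrences, and it remains a collider.

So $H$ has a primitive inducing path between $i$ and $j$. This becomes an inducing path in the DAG of (K3), and the result follows from (K1) and (K2). $\square$

The next two lemmas concern the fibres of $G_{w,r}$. Write $c=c(w)$, and let the core occupy positions $h+1,\dots,h+c$. Thus $w_{h+1}$ is the first $J$ in $w$, and $w_{h+c}$ is the last $I$.

Let $\theta:W\to\mathbb F_2$ give the coefficient of $g$, and call a vector $f$ *odd* if $\theta(f)=1$. Two distinct fibres are *linked* if their subspaces share an odd vector other than $g$.

**Lemma 2.** *Only terminal fibres have $g$ in their subspace. If $F_1,\dots,F_m$ is a sequence of fibres in which consecutive members are linked, and $F_1,F_m$ are distinct terminal fibres, then $m\ge c+2$.*

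**Proof.** Say that a vector is *on axis $a$* if it lies in $g+(D_a\setminus\{0\})$. Different axes are disjoint.

In the ladder between $X_a$ and $X_b$, the $D_b$-component of $f_t$ vanishes exactly when $t\le h$. Its $D_a$-component vanishes exactly when $t\ge h+c$. Thus $f_0,\dots,f_h$ are on axis $a$, and $f_{h+c},\dots,f_p$ are on axis $b$. The remaining $c-1\ge1$ vectors have both components non-zero, and we call them *inner*. In particular, no $f_t$ equals $g$. The only odd vectors of $U_{P_t}$ and $U_{Q_t}$ are their given generators, so the first assertion follows.

We also see that the subspace of a fibre never contains vectors on two different axes. Moreover, an inner vector $f_t$ determines both its ladder and its index, so it lies only in the subspaces of $P_t$, $Q_t$ and $Q_{t+1}$ of that ladder.

For $1\le s<m$, choose an odd vector $v_s\ne g$ in $U_{F_s}\cap U_{F_{s+1}}$. Each $v_s$ is inner or on an axis, and $v_1,v_{m-1}$ are on different axes. Consecutive vectors lie in the subspace of a common fibre.

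Consider the last vector of the sequence that is on the axis of $v_1$, and the next vector after it that is on any axis. Between them is a non-empty run of inner vectors. These all belong to one ladder, and their index changes by at most one at each step. The two flanking vectors are on different axes, so they are $f_h$ and $f_{h+c}$ of that ladder, in some order. Hence all of $f_h,\dots,f_{h+c}$ occur in the sequence, and $m-1\ge c+1$. $\square$

Every linear map $\varphi:W\to\mathbb F_2$ defines a *shift* of the nodes, which sends $u\in F$ to $u+\varphi|_{U_F}\in F$. Shifts form a group and act on tuples coordinatewise. Write $\bar u$ for the shift of $u$ by $\theta$. A labelling is *invariant* if it is unchanged by all shifts. Since shifts preserve fibres and every condition $u(f)=v(f)$, the initial labelling of $(G_{w,r},M,\varnothing)$ is invariant.

Fix a terminal fibre $X$. Call a pair of nodes *critical* if one of them lies in $X$ and the other lies in a different terminal fibre. The *twist* of an invariant labelling $\lambda$ is the invariant labelling

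$$
\lambda^X(u,v)=
\begin{cases}
\lambda(\bar u,v), & \text{if $(u,v)$ is critical},\\
\lambda(u,v), & \text{otherwise}.
\end{cases}
$$

**Lemma 3.** *Let $3\le k\le c+1$. If a $k$-local algorithm transforms an invariant labelling $\lambda_0$ into $\lambda_T$, then $\lambda_T$ is invariant, and the algorithm transforms $\lambda_0^X$ into $\lambda_T^X$.*

**Proof.** Applying a function to all labels preserves invariance and commutes with twisting. If $\lambda$ is invariant, then shifts permute windows and preserve views, so $R_k\lambda$ is invariant. It remains to prove that $R_k(\lambda^X)=(R_k\lambda)^X$.

Fix $(u,v)$ and fibres $F_1,\dots,F_k$ with $u\in F_1$ and $v\in F_2$. If $X$ is among these fibres, let $K$ be the union of those that can be reached from $X$ by links within this collection, including $X$ itself. Otherwise let $K=\varnothing$. Since $k\le c+1$, Lemma 2 shows that $K$ contains no terminal fibre other than $X$. Define $\sigma z=\bar z$ for $z\in K$, and $\sigma z=z$ otherwise.

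We claim that, for all $z,z'\in F_1\cup\dots\cup F_k$,

$$
(\sigma z,\sigma z')\text{ is a shift of }
\begin{cases}
(\bar z,z'), & \text{if $(z,z')$ is critical},\\
(z,z'), & \text{otherwise}.
\end{cases}
\tag{A.1}
$$

*Case I. Both or neither of $z,z'$ lie in $K$.* The pair is not critical, and we shift by $\theta$ or by $0$, respectively.

*Case II. Exactly one of $z,z'$ lies in $K$.* Then $(\sigma z,\sigma z')$ is $(\bar z,z')$ or its shift by $\theta$. The fibres $F\ni z$ and $F'\ni z'$ are distinct and not linked, so the only odd vector that $U_F$ and $U_{F'}$ can share is $g$.

If they share $g$, then both fibres are terminal, and the one inside $K$ is $X$. The pair is therefore critical, and (A.1) holds.

If they do not share $g$, then the pair is not critical, and $\theta$ vanishes on $U_F\cap U_{F'}$. Hence there is a linear map on $W$ that equals $\theta$ on $U_F$ and $0$ on $U_{F'}$. It shifts $(z,z')$ to $(\bar z,z')$, and again (A.1) holds.

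By (A.1) and invariance, $\lambda^X(z,z')=\lambda(\sigma z,\sigma z')$. Restrict attention to windows in $F_1\times\dots\times F_k$. Then $\sigma$ maps the windows at $(u,v)$ bijectively to the windows at $(\sigma u,\sigma v)$, and the $\lambda^X$-view of each window equals the $\lambda$-view of its image. By (A.1) for $(u,v)$, a further shift takes these images to the windows at $(\bar u,v)$ if $(u,v)$ is critical, and to the windows at $(u,v)$ if it is not. This shift preserves $\lambda$-views. Taking the union of the multisets over all choices of $F_3,\dots,F_k$ proves the identity. $\square$

**Proof of Proposition 1.** Step 1 is $3$-local, and hence $k$-local. Step 2 takes one further round. Soundness follows from Lemma 1 and (K2).

Let $\langle i,q_1,\dots,q_p,j\rangle$ be a primitive inducing path of type $w$ in $H^+$, with $p\ge1$, and put $q_{p+1}=j$. Suppose that $w_1=I$. The first edge has an arrowhead at $q_1$, and it cannot be $i\to q_1$ because $q_1\in\mathrm{an}(i)$. It is therefore an arc, and (2.1) applies to $q_2\mathrel{*\!\!\to}q_1\leftrightarrow i$. Using the resulting edge, we obtain a primitive inducing path in $H^+$ of type $w_2\cdots w_p$. A trailing $J$ can be removed in the same way.

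By repetition, $H^+$ has a primitive inducing path between $i$ and $j$ with $c(w)+2$ nodes. Every primitive inducing path of $H$ is also one of $H^+$, with the same types. Hence the algorithm closes $w$ whenever $c(w)+2\le k$.

Words of length one have empty core. So for $k=3$, the joined pairs are exactly the adjacent pairs of $H^+$, which are those of $\alpha_{\mathrm{AG}}(G;M,C)$. $\square$

**Proof of Proposition 2.** We use (K1). Consider an inducing path between $x$ and $y$. Its observed inner nodes are colliders and ancestors of $x$ or $y$. None of them is terminal, since terminal nodes have no children. They therefore lie in fibres $Q_t$ and are parents of $x$ or $y$, and the path uses no arrow out of them. It follows that all inner nodes lie in one ladder, which must be the ladder between $X_a$ and $X_b$. The path enters it at the unique parent of $x$ in $P_0$, and leaves it at the unique parent of $y$ in $P_p$.

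Identify each node of $P_t$ with its value at $f_t$. Put $\delta_t=x(d_t)$ if $w_t=I$, and $\delta_t=y(d_t)$ if $w_t=J$. Exactly two nodes $q\in Q_t$ are parents of $x$ or $y$, namely those with $q(f_{t-1})+q(f_t)=\delta_t$. They connect each value $\beta$ in $P_{t-1}$ to the value $\beta+\delta_t$ in $P_t$.

The available nodes thus form two disjoint paths from $P_0$ to $P_p$. By (4.1), the path that starts at $x(f_0)$ ends at

$$
x(f_0)+x(f_0+g)+y(f_p+g)=y(f_p)+x(g)+y(g).
$$

This is the parent of $y$ exactly when $x(g)=y(g)$, which proves the first assertion.

In that case, marginalisation turns the path into $x\leftrightarrow q_1\leftrightarrow\cdots\leftrightarrow q_p\leftrightarrow y$ and keeps the arrows from the nodes $q_t$ to $x$ and $y$. This is a primitive inducing path of type $w$. $\square$

**Proof of Proposition 3.** Take $X=X_a$. Every critical pair consists of two distinct, observed, non-adjacent nodes, so $\lambda_0^X=\lambda_0$. By Lemma 3, $\lambda_T$ is invariant and $\lambda_T^X=\lambda_T$. Thus $\lambda_T(x,y)=\lambda_T(\bar x,y)$ for all $(x,y)\in X_a\times X_b$.

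Let $(x',y')$ be another pair in $X_a\times X_b$. After replacing $x$ by $\bar x$ if necessary, we have $(x+x')(g)=(y+y')(g)$. Since $U_{X_a}\cap U_{X_b}=\langle g\rangle$, the maps $x+x'$ and $y+y'$ have a common linear extension to $W$. This extension shifts $(x,y)$ to $(x',y')$, so the two pairs have the same final label. $\square$

**Proof of Theorem 1.** Sufficiency is Proposition 1. Suppose that $3\le k\le c(w)+1$, so that $c(w)\ge2$. Take $r=2$, and choose $D_1,D_2$ with $p_I<|D_1|\le2p_I$ and $p_J<|D_2|\le2p_J$. The terminal fibres have at most $4p$ nodes in total, and the ladder has $6p+2$. Add isolated nodes to reach $n$. By Table 1, no direction-preserving path has more than two arrows.

By Proposition 3, a $k$-local algorithm joins either all or none of the pairs in $X_1\times X_2$. By Proposition 2, it is not sound in the first case and does not close $w$ in the second. $\square$

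**Proof of Theorem 2.** Take $w=J^{k-2}I$, so that $p=c(w)=k-1$.

(a) If $k\le n/10$, then $n\ge10p+2$. The input in the proof of Theorem 1 has both separable and inseparable pairs in $X_1\times X_2$, and the algorithm treats them alike.

(b) Let $s$ be the power of two with $(n^2k)^{1/3}\le s<2(n^2k)^{1/3}$. Then $k=o(s)$ and $s=o(n)$. For large $n$, we may therefore take $r=\lfloor n/s\rfloor-3$ and $|D_a|=s/2$ for every $a$.

Each terminal fibre has $s$ nodes, and $n-4s\le rs\le n-3s$. The total number of nodes in ladders is

$$
\binom r2(6p+2)\le\frac{3kn^2}{s^2}\le3s.
$$

Hence $|M|=o(n)$, and we can add isolated nodes to reach exactly $n$ nodes.

All but $O(ns)=o(n^2)$ pairs of nodes lie in a block $X_a\times X_b$ with $a<b$. By Proposition 2, exactly half of the pairs in each block are inseparable. By Proposition 3, a $k$-local algorithm joins all or none of the pairs in a block, so it is wrong on exactly half of them. A sound algorithm joins none of them. $\square$

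**Proof of Theorem 3.** Take $w=J^{k-2}I$ and $r=2$, with $D_1,D_2$ as in the proof of Theorem 1. Let $H=\alpha_{\mathrm{SG}}(G_{w,2};M,\varnothing)$. Before isolated nodes are added, $H$ has at most $8p=8(k-1)$ nodes, so we may assume that it has exactly $n$.

The arrows of $H$ are those from the fibres $Q_t$ to the terminal fibres. Its arcs join the nodes that have a common parent in $M$. For $\varepsilon\in\{0,1\}$, obtain $H_\varepsilon$ from $H$ by adding the arc $x\leftrightarrow y$ for all $x\in X_1$ and $y\in X_2$ with $x(g)+y(g)=\varepsilon$.

(a) In all three graphs, only terminal nodes have ancestors, and these ancestors are their parents. Parents of nodes of $X_1$ lie in $Q_p$, while arcs at these nodes lead to $X_1\cup X_2\cup Q_1$. Parents of nodes of $X_2$ lie in $Q_1\cup\dots\cup Q_{p-1}$, while arcs at these nodes lead to $X_1\cup X_2\cup Q_p$. Since $p\ge2$, no arc joins a node of a terminal fibre to a parent of any node of that fibre. In particular, the three graphs are ancestral.

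Consider a primitive inducing path with at least one inner node in any of these graphs. Its inner nodes are ancestors, so they lie in the fibres $Q_t$ and have no parents. All its edges are therefore arcs of $H$. At least one endpoint is terminal. The next node on the path is not a parent of any node in the fibre of that endpoint, so it must be a parent of the other endpoint, which consequently lies in the other terminal fibre. By Lemma 1, (K2) and Proposition 2, the endpoints $x\in X_1$ and $y\in X_2$ satisfy $x(g)=y(g)$. Conversely, by Proposition 2, every such pair is connected by a primitive inducing path in all three graphs.

These pairs are adjacent in $H_0$ and not in $H_1$. By (K1), $H_0$ is maximal and $H_1$ is not. They are also exactly the non-adjacent inseparable pairs of $H$, so $H_0$ is the Markov equivalent graph given by (K4). Finally, $H_1$ joins pairs that are separable in $H$, so it is not Markov equivalent to $H$.

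(b) Shifts are automorphisms of $H$ and preserve $x(g)+y(g)$. Thus the initial labelling of $H_0$ is invariant, and its twist at $X_1$ is the initial labelling of $H_1$. The same holds for $(H,H_0)$ and $(H,H_1)$, since $H$ has no edges between $X_1$ and $X_2$. By Lemma 3, the final labellings are also related by a twist. A twist only permutes labels among critical pairs, so the multisets of final labels agree. $\square$

**Proof of Theorem 4.** (a) For distinct observed nodes $i,j$, call a walk starting at $i$ *admissible* if each inner occurrence is a non-collider in $M$ or a collider in $\mathrm{an}(\{i,j\})$.

Every node on an admissible walk from $i$ to $j$ lies in $\{i,j\}\cup\mathrm{an}(\{i,j\})$, because from a non-collider we can follow arrows along the walk to a collider or an endpoint. A shortest such walk is a path. Indeed, a recurring endpoint allows truncation. If an inner node $v$ recurs, delete the part between two of its occurrences. If $v\in M$, it is now acceptable either as a collider or as a non-collider. If $v\notin M$, both occurrences were colliders and it remains one. By (K1), admissible walks from $i$ to $j$ therefore exist exactly when $i$ and $j$ are inseparable.

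Use a derived fact for each ancestor relation, and generate these facts by transitivity. For each triple $(i,j,v)$, use two facts stating that an admissible walk reaches $v$ with, or without, an arrowhead at $v$. Start these facts from the arrows at $i$.

A rule that extends a walk through $v$ has as premises one such fact, one arrow and, if $v$ becomes a collider, one ancestor fact. Rules in which $v$ becomes a non-collider are included only for $v\in M$. Derive $[i\sim j]$ when the walk reaches $j$. This system is exact and has $O(n^3)$ facts.

(b) Let $L=\lfloor(n-1)/4\rfloor$. Choose disjoint sets $M=\{m_0,\dots,m_L\}$, $\{q_1,\dots,q_L\}$, $X$ and $Y$, with $|X|=|Y|=L$. Let $B$ consist of the arrows

$$
m_{t-1}\to q_t\leftarrow m_t,\qquad m_0\to x,\qquad m_L\to y,
$$

for all $1\le t\le L$, $x\in X$ and $y\in Y$. Consider the DAGs formed from $B$ by adding any arrows $q_t\to z$ with $z\in X\cup Y$. As in the proof of Proposition 2, the only possible inducing path between $x\in X$ and $y\in Y$ is $\langle x,m_0,q_1,m_1,\dots,q_L,m_L,y\rangle$. Hence

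$$
x,y\text{ are inseparable}\iff\text{every $q_t$ is a parent of $x$ or of $y$}. \tag{A.2}
$$

For $S\subseteq\{1,\dots,L\}$, let $E(S,z)=\{q_t\to z:t\in S\}$. Let $O(x,y)$ consist of all arrows $q_t\to z$ with $z\in(X\cup Y)\setminus\{x,y\}$. Define

$$
\begin{aligned}
E_0(S,x,y)&=B\cup E(S,x)\cup E(S^c,y),\\
E_1(S,x,y)&=B\cup E(S,x)\cup O(x,y),\\
E_2(S,x,y)&=B\cup E(S^c,y)\cup O(x,y),
\end{aligned}
$$

and, suppressing the arguments on the right,

$$
\Pi(S,x,y)=\mathrm{cl}(E_0)\setminus\bigl(\mathrm{cl}(E_1)\cup\mathrm{cl}(E_2)\bigr).
$$

Since $E_0\subseteq E_1\cup E_2$, we have $\Pi(S,x,y)\subseteq\mathcal A$.

*Part I. For fixed $S$, the sets $\Pi(S,x,y)$ are pairwise disjoint.* If $y'\ne y$, then $E_0(S,x',y')\subseteq E_1(S,x,y)$. If $x'\ne x$, then $E_0(S,x',y')\subseteq E_2(S,x,y)$. In either case, no fact in $\mathrm{cl}(E_0(S,x',y'))$ belongs to $\Pi(S,x,y)$. For each $S$ we may therefore choose $(x,y)$ with $|\Pi(S,x,y)|\le|\mathcal A|/L^2$.

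*Part II. A short description of $S$.* For this pair, $[x\sim y]\in\mathrm{cl}(E_0)$ by (A.2). Generate $\mathrm{cl}(E_0)$ one fact at a time, and record for each fact of $\Pi(S,x,y)$ the rule that first produces it. Take $[x\sim y]$ together with all premises of the recorded rules, remove the members of $\Pi(S,x,y)$, and call the resulting set $\Gamma$. Then

$$
|\Gamma|\le\frac{\ell|\mathcal A|}{L^2}+1,\qquad \Gamma\subseteq\mathrm{cl}(E_1)\cup\mathrm{cl}(E_2).
$$

Applying the recorded rules in order shows that $[x\sim y]\in\mathrm{cl}(\Gamma)$. Put $\Gamma_1=\Gamma\cap\mathrm{cl}(E_1)$ and $\Gamma_2=\Gamma\setminus\Gamma_1$, so that $\Gamma_2\subseteq\mathrm{cl}(E_2)$.

The tuple $(x,y,\Gamma_1,\Gamma_2)$ determines $S$. To see this, suppose that $S'$ gives the same tuple. The closure of $E_1(S,x,y)\cup E_2(S',x,y)$ then contains $\Gamma$, and hence $[x\sim y]$. By exactness and (A.2), $S\cup(S')^c=\{1,\dots,L\}$, that is, $S'\subseteq S$. By symmetry, $S=S'$.

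*Part III. Counting.* There are at most $|\mathcal A|+n^2$ facts, so Part II gives

$$
2^L\le L^2\,\bigl(2|\mathcal A|+2n^2+1\bigr)^{\ell|\mathcal A|/L^2+1}.
$$

We may assume that $|\mathcal A|\le n^3$, since otherwise the bound is immediate. The expression in parentheses is then at most $5n^3$. Taking logarithms gives

$$
\ell|\mathcal A|\ge L^2\left(\frac{L-2\log_2L}{\log_2(5n^3)}-1\right)=(1-o(1))\frac{n^3}{192\log_2n},
$$

which proves the bound for all sufficiently large $n$. $\square$
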